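\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb R}\def\Ex{\mathbb E}\def\Prob{\mathbb P}
\def\ds{\delta_{\mathrm S}}\def\kin{\kappa_{\mathrm{in},*}}\def\kout{\kappa_{\mathrm{out}}}
\def\Xin{\mathcal X_{\mathrm{in}}}\def\Xout{\mathcal X_{\mathrm{out}}}
\def\Sig{\bm\Sigma}\def\Lam{\bm\Lambda}\def\Gam{\bm\Gamma}
\def\bA{\bm A}\def\bB{\bm B}\def\bE{\bm E}\def\bH{\bm H}\def\bI{\bm I}
\def\bJ{\bm J}\def\bK{\bm K}\def\bM{\bm M}\def\bP{\bm P}\def\bR{\bm R}
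\def\bS{\bm S}\def\bU{\bm U}\def\bV{\bm V}\def\bW{\bm W}\def\bZ{\bm Z}
\def\bx{\bm x}\def\bz{\bm z}\def\bv{\bm v}
\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cK{\mathcal K}
\def\cM{\mathcal M}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cX{\mathcal X}

\title{Global Convergence and a Sharp Recovery Threshold for the Subspace-Constrained Tyler's Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace-constrained Tyler's estimator (STE) is an iterative method for finding the linear subspace that contains the inliers of a corrupted dataset. It is known to converge from accurate initializations when the dimension-scaled signal-to-noise ratio $\ds$ exceeds the shrinkage parameter $\gamma$. Under one deterministic condition on the anisotropy of the outliers, we prove that STE converges from every positive definite initialization whenever $\ds\ge\gamma$. For arbitrary outliers, we enlarge the known basin of attraction and obtain the convergence factor $\gamma/\ds$ from the first iteration. The factor and the threshold are both sharp: in codimension at least two, for almost every choice of outliers, no initialization succeeds when $\ds<\gamma$. For $n_0$ isotropic Gaussian outliers in $\R^D$, well-conditioned inliers and codimension proportional to $D$, the global guarantee allows $\ds$ of order $\sqrt{D/n_0}+1/D$, up to a logarithmic factor. Finally, for anisotropic Gaussian outliers, we show that the admissible initial angle has order exactly $\ds$, which answers a question of Lerman and Zhang.
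\end{abstract}

\section{Introduction}

In robust subspace recovery (RSR), some points of a dataset lie on an unknown low-dimensional subspace, and the task is to find this subspace in spite of the other points. The subspace-constrained Tyler's estimator (STE) of Yu, Zhang and Lerman~\cite{YZL} solves this task by a modification of Tyler's M-estimator (TME)~\cite{Tyler}. After each TME update, it replaces the trailing eigenvalues by a fixed fraction $\gamma$ of their mean. The method performs well in structure from motion, where it is run by default from the identity matrix~\cite{YZL}.

The interest of STE lies in datasets with too few inliers for TME. In that regime the available theory~\cite{LZ} is local, and it does not cover the default initialization. This work gives conditions under which the initialization is irrelevant, and it determines the exact inlier fraction at which STE starts to succeed.

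\subsection{Previous Relevant Theories}

Suppose that $n_1$ inliers lie on a $d$-dimensional subspace $L_*\subset\R^D$ and that $n_0$ outliers lie off it. The difficulty of recovering $L_*$ is measured by the dimension-scaled signal-to-noise ratio
\[
\ds:=\frac{n_1/d}{n_0/(D-d)}.
\]
Hardt and Moitra~\cite{HM} proved that the worst-case problem is Small Set Expansion hard for $\ds<1$. Zhang~\cite{Zhang} proved that TME recovers $L_*$ for $\ds>1$ and data in general position. Lerman and Zhang~\cite{LZ26} extended this to $\ds\ge1$ when $L_*$ is the unique densest subspace, and Holmes~\cite{Holmes} showed that at $\ds=1$ the error of the $k$-th TME iterate has order $1/k$.

To our knowledge, the strongest guarantee for STE is the following. The quantities $\kappa_1,\kappa_2$ describe the initialization, and $\kin,\cA,\cR$ describe the data. They are defined in Section~\ref{sec:quantities}.

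\begin{theorem}[{\cite[Theorem 3.1]{LZ}}]\label{thm:old}
Assume that $\ds>\gamma$, that the inliers have a TME solution within $L_*$, and that
\begin{equation}\label{eq:old}
\kappa_1\ge\frac{30\ds-2\gamma}{\ds-\gamma}\cdot\frac{\kin\cA}{\ds}\left(\frac{\cA}{\ds-\gamma}+\frac{\kappa_2\cR}{\gamma}(1+\kin)\right).
\end{equation}
Then the STE subspaces satisfy $\sin\angle(L^{(k+1)},L_*)\le\frac{\kin\cA}{\ds\kappa_1}\big(\frac{\ds+\gamma}{2\ds}\big)^k$ for $k\ge0$.
\end{theorem}

When $\ds\le1$, condition \eqref{eq:old} requires $\kappa_1>60$, while the identity has $\kappa_1=1$. The same paper bounds the asymptotic convergence factor by $\gamma/\ds$. For Gaussian data, in fixed dimension and as the sample size grows, it shows that TME is a valid initialization when $\ds$ is close enough to $1$. It also shows that an initial angle of order $\ds$ suffices, and asks whether this order is optimal.

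Other algorithms have guarantees for $\ds<1$. List-decodable methods~\cite{BK} allow arbitrary outliers, but they rely on high-degree sum-of-squares relaxations and return several candidates. For isotropic outliers, suitably initialized gradient methods for least absolute deviations tolerate any fixed outlier fraction once the sample is large enough~\cite{MZL}, and even a number of outliers quadratic in $n_1$~\cite{DPCP}. Closest in spirit to this work is~\cite{LLMZ}, which proves convergence from any initialization for a dynamically smoothed reweighted least squares method. Its analysis is built on the least absolute deviations energy, which STE does not minimize.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, has two parts. The first holds for arbitrary outliers. Its hypothesis is weaker than \eqref{eq:old}, it allows $\ds=\gamma$, and its error bound decays by the factor $\gamma/\ds$ from the start. The second part removes the hypothesis on the initialization altogether, provided that an anisotropy statistic of the outliers is small compared with $\ds$. Corollary~\ref{cor:rate} shows that the factor $\gamma/\ds$ is exact, and Theorem~\ref{thm:converse} shows that recovery is generically impossible for $\ds<\gamma$. Thus the phase transition that TME has at $\ds=1$ occurs for STE at $\ds=\gamma$.

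Theorem~\ref{thm:haystack} verifies the global condition for finite Gaussian samples. It covers any fixed $\ds>0$ in high dimension, with a sample size proportional to $D$. Theorem~\ref{thm:optimal} shows that some restriction on anisotropy is needed, and answers the question of~\cite{LZ} on the initial angle.

From~\cite{LZ} we take the splitting of the update into inlier and outlier terms, the basic estimates of these terms, and the idea of following a Schur-complement ratio. We add two ingredients. A multiple of the identity does not move eigenvectors, so we bound the spread of the eigenvalues of the outlier term instead of its norm. We also show that the iteration repairs an ill-conditioned initialization by itself, so that every trajectory reaches the basin of attraction.

\subsection{Inlier--Outlier Model and Notation}

Let $1\le d<D$ and $q:=D-d$. The dataset $\cX$ is a multiset of $N=n_0+n_1$ nonzero vectors, with $n_1\ge1$ inliers $\Xin=\cX\cap L_*$ and $n_0\ge1$ outliers $\Xout=\cX\setminus L_*$. We write $\bP_L$ for the orthogonal projector onto $L$, and abbreviate $\bP_*=\bP_{L_*}$ and $\bP_\perp=\bI-\bP_*$. For a $d$-dimensional subspace $L$, the largest principal angle satisfies $\sin\angle(L,L_*)=\|\bP_\perp\bP_L\|=\|\bP_*\bP_{L^\perp}\|$, where $\|\cdot\|$ is the spectral norm.

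The eigenvalues of a symmetric $D\times D$ matrix $\bW$ are $\sigma_1(\bW)\ge\dots\ge\sigma_D(\bW)$. We put
\[
\bar\sigma(\bW):=\frac1q\sum_{i>d}\sigma_i(\bW),\qquad \osc(\bW):=\sigma_1(\bW)-\sigma_D(\bW).
\]
The function $\osc$ is subadditive. The symbol $\preceq$ denotes the Loewner order.

\subsection{Structure of the Rest of the Paper}

Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:theory} states and discusses the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{sec:appendix} proves the concentration estimate used for Gaussian outliers.

\section{Brief Review of the TME and STE Algorithms}\label{sec:alg}

For a positive definite matrix $\Sig$, define
\[
\bA(\Sig):=\frac q{n_0}\sum_{\bx\in\Xin}\frac{\bx\bx^\top}{\bx^\top\Sig^{-1}\bx},\qquad
\bB(\Sig):=\frac q{n_0}\sum_{\bx\in\Xout}\frac{\bx\bx^\top}{\bx^\top\Sig^{-1}\bx},\qquad \bZ:=\bA+\bB.
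\]
Up to scaling, TME iterates $\Sig\mapsto\bZ(\Sig)$, and a TME solution is a positive definite fixed point. As in Theorem~\ref{thm:old}, \emph{we assume throughout that the inliers have a TME solution within $L_*$}. This means that there is a matrix $\bS\succeq0$ with range $L_*$ and $\|\bS\|=1$ such that
\begin{equation}\label{eq:S}
\frac q{n_0}\sum_{\bx\in\Xin}\frac{\bx\bx^\top}{\bx^\top\bS^{+}\bx}=\ds\,\bS,
\end{equation}
where $\bS^+$ is the pseudoinverse.

STE has a parameter $0<\gamma<1$. Let the orthonormal columns of $\bU$ be $d$ leading eigenvectors of $\bZ(\Sig)$, with diagonal eigenvalue matrix $\Lam$, and let the columns of $\bV$ be the remaining eigenvectors. Ties may be broken in any way. The update is
\begin{equation}\label{eq:T}
T(\Sig):=s^{-1}\bU\Lam\bU^\top+\bV\bV^\top,\qquad s:=\gamma\,\bar\sigma(\bZ(\Sig)).
\end{equation}
We have $s>0$, because the inliers span $L_*$ and there is an outlier. Starting from $\Sig^{(0)}\succ0$, STE computes $\Sig^{(k+1)}=T(\Sig^{(k)})$, and its estimate $L^{(k+1)}$ is the range of the corresponding $\bU$. We write $\theta_k:=\angle(L^{(k)},L_*)$.

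Rescaling an iterate changes none of the subspaces. While~\cite{YZL} fixes the trace, we call $\Sig$ \emph{normalized} if $\sigma_D(\Sig)=1$, and we always rescale $\Sig^{(0)}$ to be normalized. All later iterates belong to the set of normalized spiked matrices
\[
\cM:=\{\bI+\bW:\ \bW\succeq0,\ \rank\bW\le d\}.
\]
Since $\Lam\succeq(s/\gamma)\bI$, the range $L$ of $\bU$ satisfies
\begin{equation}\label{eq:sandwich}
\bP_{L^\perp}\preceq T(\Sig)^{-1}\preceq\bP_{L^\perp}+\gamma\bP_L.
\end{equation}

\section{Review and Discussion of the Recovery Theory}\label{sec:theory}

We first define the statistics that enter our conditions. We then give the deterministic results, followed by their consequences for Gaussian outliers.

\subsection{A Key Quantity for STE}

\textbf{The anisotropy statistics $\cE$ and $\cG$:} For a normalized $\Sig$, let
\[
\omega(\Sig):=\osc(\bB(\Sig)),\qquad\tau(\Sig):=\|\bP_\perp\Sig\bP_\perp\|\ge1.
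\]
The first quantity is the anisotropy of the reweighted outliers. The second controls the largest weight that an outlier can receive. Define
\[
\cE:=\sup_{\Sig\in\cM\cup\{\Sig^{(0)}\}}\frac{\omega(\Sig)}{\tau(\Sig)},\qquad
\cG:=\sup_{\Sig\in\cM}\frac{\omega(\Sig)}{\max\{1,\gamma\tau(\Sig)\}}.
\]
The statistic $\cG$ depends only on the outliers, $L_*$ and $\gamma$. If $\Sig^{(0)}\in\cM$, then $\cE\le\cG$.

\subsection{Additional Quantities and the Main Conditions}\label{sec:quantities}

\textbf{The quantities of Theorem~\ref{thm:old}:} The initialization enters through
\[
\kappa_2:=\tau(\Sig^{(0)}),\qquad\kappa_1:=\frac1{\kappa_2\,\|\bP_*(\Sig^{(0)})^{-1}\bP_*\|}.
\]
By block inversion, this agrees with the Schur-complement definition of $\kappa_1$ in~\cite{LZ}. The data enter through $\kin:=1/\sigma_d(\bS)$ and
\[
\bM:=\frac q{n_0}\sum_{\bx\in\Xout}\frac{\bx\bx^\top}{\|\bP_\perp\bx\|^2},\qquad\cA:=\|\bM\|,\qquad\cS:=\bar\sigma(\bZ(\bI)),\qquad\cR:=\cA/\cS.
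\]
Our $\cS$ differs from that of~\cite{LZ} by the factor $q/n_0$. The other quantities are the same.

\textbf{The outliers' spread $\beta$:} Let $\beta:=\sigma_D(\bB(\bI))$. Lemma~\ref{lem:basic}(b) below and the identities $\tr\bB(\bI)=\tr(\bP_\perp\bM)=q$ give
\begin{equation}\label{eq:relations}
q/D-\cG\le\beta\le\cS\le1\le\cA,\qquad\cE\le\cA.
\end{equation}
While $\cA$ is never below one, $\cE$ and $\cG$ can be arbitrarily small (Proposition~\ref{prop:conc}).

\textbf{The basin condition:} Put
\[
\eta:=\frac{\kin\,\cE}{\ds\,\kappa_1},\qquad\mu:=\frac{\beta}{2\kappa_1\kappa_2}.
\]
The condition is that $\ds-\gamma+\mu>0$ and
\begin{equation}\label{eq:basin}
3\eta(\eta+\cE)\left(\frac{\kappa_2}{\gamma\cS}+\frac1{\ds-\gamma+\mu}\right)\le1.
\end{equation}

\textbf{The global condition:} This condition does not involve the initialization:
\begin{equation}\label{eq:global}
\cG\le\frac\beta6\min\left\{1,\frac{\ds}{\kin}\right\}.
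\end{equation}

\subsection{Generic Theory for the Noiseless Case}

\begin{theorem}\label{thm:main}
Let $0<\gamma<1$ and $\ds\ge\gamma$.
\begin{enumerate}[(a)]
\item If $\Sig^{(0)}\succ0$ satisfies the basin condition \eqref{eq:basin}, then
\begin{equation}\label{eq:rate}
\sin\theta_{k+1}\le\frac{\eta}{(\ds/\gamma)^k+k\mu/\gamma}\qquad\text{for all }k\ge0.
\end{equation}
\item If the global condition \eqref{eq:global} holds, then for every $\Sig^{(0)}\succ0$,
\begin{equation}\label{eq:globalrate}
\sin\theta_{k_0+k}\le\frac{\gamma}{(\ds/\gamma)^k+k}\qquad\text{for all }k\ge0,
\end{equation}
where $k_0=\lceil\log_2(1+\kappa_2\cR)\rceil+\lceil\log_2\log_2(2/\gamma)\rceil+2$.
\end{enumerate}
\end{theorem}

\textbf{Comparison with Theorem~\ref{thm:old}:} For $\ds>\gamma$, the basin condition follows from
\begin{equation}\label{eq:simple}
\kappa_1\ge6\,\frac{\kin\cA}{\ds}\left(\frac{\cA}{\ds-\gamma}+\frac{\kappa_2\cR}{\gamma}\right).
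\end{equation}
Indeed, \eqref{eq:simple} and $\cE\le\cA$ give $6\eta\cA\big(\frac1{\ds-\gamma}+\frac{\kappa_2}{\gamma\cS}\big)\le1$. Hence $\eta\le1\le\cA$ and $\eta+\cE\le2\cA$, which yields \eqref{eq:basin}. Condition \eqref{eq:simple} is weaker than \eqref{eq:old}. It drops the factor $1+\kin$, and it replaces a leading factor that exceeds $30$ and diverges as $\ds\downarrow\gamma$ by $6$. Also, \eqref{eq:rate} is at most the bound of Theorem~\ref{thm:old} for every $k$. So part (a) contains Theorem~\ref{thm:old}, even if one uses nothing about $\cE$ beyond $\cE\le\cA$.

The next two results show that the convergence factor and the requirement $\ds\ge\gamma$ cannot be improved.

\begin{corollary}[Exact convergence factor]\label{cor:rate}
Under the assumptions of either part of Theorem~\ref{thm:main}, if $\bP_*\bM\bP_\perp\ne0$, then $\lim_{k\to\infty}(\sin\theta_k)^{1/k}=\gamma/\ds$. In particular, at $\ds=\gamma$ the error is $O(1/k)$ and the convergence is not linear.
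\end{corollary}

\begin{theorem}\label{thm:converse}
Let $q\ge2$ and $\ds<\gamma<1$, and fix the inliers. For Lebesgue-almost every choice of the $n_0$ outliers, there is no $\Sig^{(0)}\succ0$ for which $\theta_k\to0$.
\end{theorem}

\subsection{Implications for the Generalized Haystack Model}

In the generalized haystack model~\cite{MZL}, taken here with Gaussian components, the outliers are i.i.d.\ $\mathcal N(0,\Sig^{(\mathrm{out})})$ with $\Sig^{(\mathrm{out})}\succ0$. The inliers are i.i.d.\ $\mathcal N(0,\Sig^{(\mathrm{in})})$, where $\Sig^{(\mathrm{in})}$ has range $L_*$. Let $\kout$ be the condition number of $\Sig^{(\mathrm{out})}$.

\subsubsection{A finite-sample phase transition}

Only the outliers need to be random in the following theorem. For $n_0\ge D$, put
\[
\varepsilon:=\sqrt{\frac{D+d\log(n_0/d)}{n_0}}+\frac1D.
\]

\begin{theorem}\label{thm:haystack}
For each $0<\lambda<1$ there are $C,c>0$ with the following property. Let $d\le(1-\lambda)D$ and $n_0\ge D$. Fix the inliers, draw the outliers independently from $\mathcal N(0,\Sig^{(\mathrm{out})})$, and assume that
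\begin{equation}\label{eq:gamma}
C\kin(\varepsilon+\kout-1)\le\gamma<1.
\end{equation}
\begin{enumerate}[(a)]
\item If $\ds\ge\gamma$, then with probability at least $1-Ce^{-cD}$, STE converges to $L_*$ from every $\Sig^{(0)}\succ0$ and satisfies \eqref{eq:globalrate}.
\item If $\ds<\gamma$, then almost surely STE converges to $L_*$ from no $\Sig^{(0)}\succ0$.
\end{enumerate}
\end{theorem}

The initialization in (a) may depend on the data. To illustrate the result, take $\kout=1$ and $\kin=O(1)$. The latter holds with high probability for well-conditioned Gaussian inliers when $n_1/d$ is large~\cite{LR}. Then any fixed $\ds>0$ is covered once $D$ and $n_0/D$ exceed constants that depend on $\ds$ and $\lambda$. If $d\log(n_0/d)\le D$ and $\gamma$ is the smallest value allowed by \eqref{eq:gamma}, the number of inliers needed is of order
\[
d\sqrt{n_0/D}+d\,n_0/D^2.
\]
For comparison, TME needs $dn_0/(D-d)$ inliers.

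\subsubsection{The optimal scale of the basin}

We now fix $D$, $d$ and both covariances, and take the first $n_1$ and $n_0$ terms of two infinite samples. We let $N\to\infty$, and $\ds>0$ denotes the limit of $qn_1/(dn_0)$. Suppose that $q\ge3$ and $c_*\ds\le\gamma\le(1-c_*)\ds$. By~\cite[Section 3.5.1]{LZ}, STE then succeeds from $\bP_{\hat L}+\alpha\bI$, for suitable $\alpha\ge\sin^2\angle(\hat L,L_*)$, whenever $\sin\angle(\hat L,L_*)$ is at most a small multiple of $\ds$. This order is optimal.

\begin{theorem}\label{thm:optimal}
Let $q\ge3$, $\bP_*\Sig^{(\mathrm{out})}\bP_\perp\ne0$ and $0<c_*<1$. There are $C_*\ge2$ and $\delta_0>0$, depending only on $c_*$ and the two covariances, with the following property. If $\ds\le\delta_0$ and $c_*\ds\le\gamma\le\ds$, then almost surely, for all large $N$, STE fails to converge to $L_*$ from $\bI$ and from every $\bP_{\hat L}+\alpha\bI$ with
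\[
\sin\angle(\hat L,L_*)\ge C_*\ds\quad\text{and}\quad\alpha\ge2\ds^2.
\]
\end{theorem}

The range of $\alpha$ includes every $\alpha\ge\sin^2\angle(\hat L,L_*)$. The theorem also shows that Theorem~\ref{thm:main}(b) is false without a hypothesis on the outliers.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We describe an iterate by two scalars and estimate how one step changes them. We then reduce both parts of the theorem to a single proposition, which we prove last.

\subsubsection{Notation and Definitions}

For a normalized $\Sig$, write $\bK=\Sig^{-1}\preceq\bI$ and
\[
r(\Sig):=\|\bS^{1/2}\bK\bS^{1/2}\|,\qquad b(\Sig):=\sigma_D(\bB(\Sig)).
\]
The two scalars are $r$ and $\tau$. We omit the argument $\Sig$, write $\bar\sigma$ for $\bar\sigma(\bZ(\Sig))$, and use $\bU,\bV,\Lam,s$ as in \eqref{eq:T}. A prime marks a quantity belonging to $T(\Sig)$, and a subscript $k$ marks one belonging to $\Sig^{(k)}$. In particular, $\sin\theta'=\|\bP_\perp\bU\|=\|\bP_*\bV\|$. Finally, let
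\[
\cK:=\{\Sig^{-1}:\Sig\in\cM\}=\{\bK:\ 0\prec\bK\preceq\bI,\ \rank(\bI-\bK)\le d\}.
\]

\subsubsection{Auxiliary Propositions}

Parts (a) and (b) of the first lemma are essentially~\cite[Lemma 4.2]{LZ}.

\begin{lemma}\label{lem:basic}
Let $\Sig$ be normalized.
\begin{enumerate}[(a)]
\item We have $r\le\|\bP_*\bK\bP_*\|\le\min\{1,\kin r\}$ and $\bA\succeq(\ds/r)\bS$.
\item For all $\bx$, $\|\bP_\perp\bx\|^2/\tau\le\bx^\top\bK\bx\le\|\bx\|^2$. Hence $\omega\le\cA\tau$, $\beta\le b\le\bar\sigma$ and $\cS\le\bar\sigma\le\tau$.
\item We have $\|\bP_*\bB\bP_\perp\|\le2\|\bZ\|\sin\theta'$.
\item If $\bK_j\in\cK$ and $\bP_*\bK_j\bP_*\to0$, then $\bK_j\to\bP_\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\bP_*/\kin\preceq\bS\preceq\bP_*$. For $\bx\in L_*$ we have $\bx^\top\bK\bx\le r\,\bx^\top\bS^+\bx$, so \eqref{eq:S} gives the second.

(b) By Cauchy--Schwarz, $\|\bP_\perp\bx\|^4\le(\bx^\top\bP_\perp\Sig\bP_\perp\bx)(\bx^\top\bK\bx)$, which gives the lower bound. The upper bound is $\bK\preceq\bI$. Thus $\bB(\bI)\preceq\bB\preceq\tau\bM$ and $\bZ\succeq\bZ(\bI)$. Also $\bZ\succeq\bB$, and Ky Fan's principle gives $q\bar\sigma\le\tr(\bP_\perp\bZ)=\tr(\bP_\perp\bB)\le q\tau$.

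(c) Write $\bP_*\bB\bP_\perp=\bP_*\bZ\bP_\perp=\bP_*\bZ\bU\bU^\top\bP_\perp+\bP_*\bV\bV^\top\bZ\bP_\perp$.

(d) A limit point $\bK_\infty$ is positive semidefinite with $\bP_*\bK_\infty\bP_*=0$, so it vanishes on $L_*$. The symmetric matrix $\bI-\bK_\infty$ is therefore the identity on $L_*$. Its rank is at most $d$, so it equals $\bP_*$.
\end{proof}

The next lemma is the main estimate. Its first part holds however far $\Sig$ is from the solution. The shift by $\omega/2$ in the proof is borrowed from~\cite[Lemma 4.5]{LZ}.

\begin{lemma}\label{lem:step}
For every normalized $\Sig$,
\begin{equation}\label{eq:always}
\gamma\tau'\le1+\omega/\bar\sigma,\qquad r'\le\gamma+\sin^2\theta'.
\end{equation}
If $\nu:=\kin r\omega/\ds<1$ and $p:=\nu(\omega+b\nu)/(2-\nu)^2$, then
\begin{equation}\label{eq:step}
\sin\theta'\le\frac\nu{2-\nu},\qquad\tau'\le\frac{s+p}s,\qquad r'\le\frac{r(s+p)}{\ds+\beta r}.
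\end{equation}
\end{lemma}

\begin{proof}
All eigenvalues of $\bZ$ are at least $b$, and $\max\{s,b\}\le\bar\sigma$. Hence $sT(\Sig)\preceq\bZ+(\bar\sigma-b)\bI$. Since $\|\bP_\perp\bZ\bP_\perp\|\le\|\bB\|=b+\omega$, we get $s\tau'\le\bar\sigma+\omega$. This is the first bound in \eqref{eq:always}. The second follows from \eqref{eq:sandwich} and Lemma~\ref{lem:basic}(a).

Now put $a=\ds/(\kin r)$, so that $\bA\succeq a\bP_*$ and $\nu=\omega/a$. Let $\bE=\bB-(b+\omega/2)\bI$, so that $\|\bE\|=\omega/2$. By Weyl's inequalities, the matrix $\bZ-b\bI=\bA+\bE+(\omega/2)\bI$ satisfies
\[
(\bZ-b\bI)\bU=\bU\Lam_0,\quad\Lam_0=\Lam-b\bI\succeq a\bI,\qquad(\bZ-b\bI)\bV=\bV\Gam,\quad0\preceq\Gam\preceq\omega\bI.
\]
Applying $\bP_\perp$ to the first equation and $\bP_*$ to the second gives
\[
\bP_\perp\bU\Lam_0=\bP_\perp\bE\bU+\tfrac\omega2\bP_\perp\bU,\qquad\bA\bV=\bP_*\bV(\Gam-\tfrac\omega2\bI)-\bP_*\bE\bV.
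\]
Both matrices have norm at most $\frac\omega2(1+\sin\theta')$. Since $\|\bA\bV\|\ge a\|\bP_*\bV\|=a\sin\theta'$, we obtain $\sin\theta'\le\nu/(2-\nu)$. Both norms are then at most $\omega/(2-\nu)$. Using $\Lam_0\preceq\Lam_0^2/a$ and $\bA\preceq\bA^2/a$, we conclude that
\begin{equation}\label{eq:e}
\max\big\{\|\bP_\perp\bU\Lam_0\bU^\top\bP_\perp\|,\ \|\bV^\top\bA\bV\|\big\}\le p_0:=\frac{\nu\omega}{(2-\nu)^2}.
\end{equation}
By \eqref{eq:T} and \eqref{eq:e}, $s\tau'\le s+p_0+b\sin^2\theta'\le s+p$.

It remains to bound $r'$. We have $\bK'=s\bU\Lam^{-1}\bU^\top+\bV\bV^\top$. From $\bZ\succeq\bA+b\bI\succeq(\ds/r+b)\bS$ we get $\Lam\succeq(\ds/r+b)\bU^\top\bS\bU$, that is, $\|\bS^{1/2}\bU\Lam^{-1/2}\|^2\le r/(\ds+br)$. From $\bS\preceq(r/\ds)\bA$ and \eqref{eq:e} we get $\|\bS^{1/2}\bV\|^2\le rp_0/\ds$. Therefore
\[
r'\le\frac{rs}{\ds+br}+\frac{rp_0}{\ds}=\frac r{\ds+br}\Big(s+p_0+b\,\frac{rp_0}{\ds}\Big).
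\]
As $r\omega/\ds\le\nu$, the last bracket is at most $s+p$. The bound $b\ge\beta$ completes the proof.
\end{proof}

\subsubsection{Reduction of the Theorem}

\begin{proposition}\label{prop:local}
Let $\ds\ge\gamma$ and $u\ge r_0\tau_0$, and redefine $\eta:=\kin\cE u/\ds$ and $\mu:=\beta u/(2\tau_0)$. If the basin condition holds for these values, with $\kappa_2=\tau_0$, then \eqref{eq:rate} holds and $r_k\to0$.
\end{proposition}

Lemma~\ref{lem:basic}(a) gives $r_0\tau_0\le1/\kappa_1$, so Theorem~\ref{thm:main}(a) is the case $u=1/\kappa_1$. To deduce part (b), assume \eqref{eq:global}. Then $\beta>0$ by \eqref{eq:relations}. We show that every trajectory reaches a matrix to which the proposition applies.

\textbf{First step: $\tau$ falls to $2/\gamma$.} Let $z_k=\max\{1,\gamma\tau_k\}$. By \eqref{eq:always} and Lemma~\ref{lem:basic}(b), $z_1\le1+\kappa_2\cR$. For $k\ge1$ we have $\Sig^{(k)}\in\cM$, so $\omega_k\le\cG z_k\le\beta z_k/6$. Hence
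\[
z_{k+1}\le1+z_k/6\le\max\{2,z_k/2\}.
\]
It follows that $z_k\le2$ for all $k\ge k_1:=\lceil\log_2(1+\kappa_2\cR)\rceil\ge1$. For these $k$ we have $\omega_k\le2\cG$, and \eqref{eq:global} gives
\begin{equation}\label{eq:phase}
\omega_k\le\beta/3,\qquad\nu_k\le r_k/3\le1/3.
\end{equation}

\textbf{Second step: $r$ falls to $2\gamma$.} For $k\ge k_1$, \eqref{eq:step} and \eqref{eq:phase} give $\sin\theta_{k+1}\le r_k/5$. By \eqref{eq:always},
\[
r_{k+1}\le\gamma+r_k^2/25\le\max\{2\gamma,r_k^2/2\}.
\]
Since $r_k\le1$, induction on $j\ge0$ yields $r_{k_1+j}\le2\max\{\gamma,2^{-2^j}\}$. Thus $r_k\le2\gamma$ for all $k\ge k_0-2$.

\textbf{Third step: $\tau$ falls to $29/25$.} At $k=k_0-2$, we use \eqref{eq:phase} and $\beta\le b\le\bar\sigma$ to get
\[
p\le\frac9{25}\cdot\frac{2\gamma}3\cdot\frac{\beta+b}3\le\frac4{25}\,s.
\]
So the values $r=r_{k_0-1}$ and $\tau=\tau_{k_0-1}$ satisfy $r\le\min\{1,2\gamma\}$ and $\tau\le29/25$.

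\textbf{Fourth step: the basin condition.} Restart the iteration at $\Sig^{(k_0-1)}\in\cM$, with $u=r\tau$. For this start, $\cE\le\cG\le1/6$, $\eta\le\beta r\tau/6$ and $\mu=\beta r/2$. The left-hand side of \eqref{eq:basin} is at most
\[
3\cdot\frac{\beta r\tau}6\cdot\frac{\tau+1}6\Big(\frac\tau{\gamma\beta}+\frac2{\beta r}\Big)\le\frac{\tau(\tau+1)^2}6<1.
\]
Put $w=\mu/\gamma\le1$. Then $\eta\le w\gamma\tau/3\le w\gamma$, and Proposition~\ref{prop:local} gives
\[
\sin\theta_{k_0+k}\le\frac{w\gamma}{(\ds/\gamma)^k+kw}\le\frac\gamma{(\ds/\gamma)^k+k}.
\]
This is \eqref{eq:globalrate}.

\subsubsection{Proof of Proposition~\ref{prop:local}}

Let $\chi=\eta(\eta+\cE)/2$. Since $\tau_0/\cS\ge1$, condition \eqref{eq:basin} implies $\eta^2\le1/3$, and hence $(2-\eta)^2\ge2$. It also implies
\begin{equation}\label{eq:two}
6\chi\tau_0\le\gamma\cS,\qquad6\chi\,\frac{\ds+\mu}\gamma\le\ds-\gamma+\mu.
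\end{equation}
For the second bound we used $\frac1\gamma+\frac1{\ds-\gamma+\mu}=\frac{\ds+\mu}{\gamma(\ds-\gamma+\mu)}$. Let $y_k=u/(r_k\tau_k)$. We prove by induction that
\begin{equation}\label{eq:induction}
\tau_k\le2\tau_0,\qquad2y_k-1\ge(\ds/\gamma)^k+k\mu/\gamma.
\end{equation}
This holds for $k=0$. Assume it for $k$, so that $y_k\ge1$. From $\omega_k\le\cE\tau_k$ and $b_k\le\tau_k$ we get
\[
\nu_k\le\eta/y_k<1,\qquad p_k\le\bar p:=\tau_k\chi/y_k.
\]

\textbf{Part I: the bound on $\tau_{k+1}$.} By \eqref{eq:two}, $\bar p\le2\tau_0\chi\le\gamma\cS/3\le s_k/3$. Hence $\tau_{k+1}\le4/3\le2\tau_0$.

\textbf{Part II: the growth of $y_k$.} The function $s\mapsto(s+\bar p)^2/s$ increases for $s\ge\bar p$, and $\bar p\le s_k\le\gamma\tau_k$. Multiplying the last two bounds of \eqref{eq:step} therefore gives
\[
r_{k+1}\tau_{k+1}\le\frac{r_k}{\ds+\beta r_k}\cdot\frac{(s_k+\bar p)^2}{s_k}\le\frac{\gamma r_k\tau_k}{\ds+\beta r_k}\Big(1+\frac\chi{\gamma y_k}\Big)^2.
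\]
We take reciprocals and use $\beta u/\tau_k\ge\mu$, then $(1+x)^{-2}\ge1-2x$ and $y_k\ge1$, and finally \eqref{eq:two}:
\[
y_{k+1}\ge\frac{\ds y_k+\mu}\gamma\Big(1+\frac\chi{\gamma y_k}\Big)^{-2}\ge\frac{\ds y_k+\mu}\gamma-\frac{2\chi(\ds+\mu)}{\gamma^2}\ge\frac{\ds y_k+\mu}\gamma-\frac{\ds-\gamma+\mu}{2\gamma}.
\]
Equivalently, $2y_{k+1}-1\ge(\ds/\gamma)(2y_k-1)+\mu/\gamma$. As $\ds\ge\gamma$, this completes the induction.

By \eqref{eq:step}, $\sin\theta_{k+1}\le\eta/(2y_k-\eta)\le\eta/(2y_k-1)$, so \eqref{eq:induction} gives \eqref{eq:rate}. Finally, $\ds-\gamma+\mu>0$ forces $y_k\to\infty$, and thus $r_k\to0$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Only the lower bound needs a proof. In both parts of the theorem we showed that $r_k\to0$. Lemma~\ref{lem:basic}(a,d) gives $\bK_k\to\bP_\perp$, so $\bB_k\to\bM$. Since $q\bar\sigma_k\ge\tr\big((\bI-\bP_{L^{(k+1)}})\bB_k\big)\to q$, we have $\liminf s_k\ge\gamma$.

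Let $h_k$ be the least number with $\bP_*\Sig^{(k)}\bP_*\preceq h_k\bS$. For $\bx\in L_*$, Cauchy--Schwarz gives
\[
(\bx^\top\bS^+\bx)^2\le(\bx^\top\bS^+\Sig^{(k)}\bS^+\bx)(\bx^\top\bK_k\bx)\le h_k(\bx^\top\bS^+\bx)(\bx^\top\bK_k\bx).
\]
By \eqref{eq:S}, $\bA_k\preceq\ds h_k\bS$. Since $\Sig^{(k+1)}\preceq\bZ_k/s_k+\bI$, we get $h_{k+1}\le(\ds/s_k)h_k+O(1)$. As $\ds/\gamma\ge1$ and $\|\bZ_k\|\le\ds h_k+O(1)$, it follows that $\limsup\|\bZ_k\|^{1/k}\le\ds/\gamma$. Lemma~\ref{lem:basic}(c) and $\bP_*\bB_k\bP_\perp\to\bP_*\bM\bP_\perp\ne0$ conclude the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We show that convergence to $L_*$ forces the outliers to satisfy an equation that generically fails. We use orthonormal coordinates $\bx=(\bx_1,\bx_2)$ adapted to $L_*\oplus L_*^\perp$.

\textbf{An energy that STE decreases.} For $\gamma=1$, the following is the majorization argument of Sun, Babu and Palomar~\cite{SBP} for spiked covariances. Put $m=qN/n_0=\ds d+q$ and $c=m/(d+q/\gamma)$. The assumption $\ds<\gamma$ is equivalent to $c>\ds$. For $\bK,\bJ\in\cK$ and $\bZ=\bZ(\bK^{-1})$, define
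\[
F(\bK)=\frac q{n_0}\sum_{\bx\in\cX}\log(\bx^\top\bK\bx)-c\log\det\bK,\qquad Q(\bJ,\bK)=m\log\frac{\tr(\bJ\bZ)}m-c\log\frac{\det\bJ}{\det\bK}.
\]
Then $Q(\bK,\bK)=0$, and Jensen's inequality gives $F(\bJ)-F(\bK)\le Q(\bJ,\bK)$. Let $j_1\le\dots\le j_d$ be the smallest eigenvalues of $\bJ$. The others equal $1$. The trace rearrangement inequality and the weighted AM--GM inequality give
\[
\tr(\bJ\bZ)\ge\sum_{i\le d}j_i\sigma_i(\bZ)+\frac q\gamma\,s\ge\frac mc\Big(s^{q/\gamma}\det\bJ\prod_{i\le d}\sigma_i(\bZ)\Big)^{c/m}.
\]
Both are equalities at $\bJ=\bK'$, so the STE update minimizes $Q(\cdot,\bK)$ over $\cK$. Hence
\begin{equation}\label{eq:MM}
F(\bK_{k+1})-F(\bK_k)\le Q(\bJ,\bK_k)\qquad\text{for all }\bJ\in\cK,\ k\ge1.
\end{equation}
Taking $\bJ=\bK_k$ shows that $F(\bK_k)$ is nonincreasing.

\textbf{Geodesic convexity.} We use a standard property of Tyler-type objectives; see~\cite{Wiesel,Zhang}. Any two positive definite $d\times d$ matrices are joined by a curve $\bR_t=\bR_0^{1/2}e^{t\bW}\bR_0^{1/2}$, $0\le t\le1$, with $\bW$ symmetric. Along it, $\log\det\bR_t$ is affine. The function $\log(\bx_1^\top\bR_t\bx_1+\|\bx_2\|^2)$ is the logarithm of a nonnegative combination of exponentials, so it is convex. If $\bx_2\ne0$, one of the exponents present is zero, so the function is affine only if it is constant. We draw two conclusions.
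\begin{enumerate}[(i)]
\item The function $\frac q{n_0}\sum_{\Xin}\log(\bx_1^\top\bR\bx_1)-\ds\log\det\bR$ is bounded below on $\bR\succ0$, since it has a stationary point by \eqref{eq:S}.
\item Let $F_0(\bR)=\frac q{n_0}\sum_{\cX}\log(\bx_1^\top\bR\bx_1+\|\bx_2\|^2)-c\log\det\bR$. All stationary points $\bR\succ0$ of $F_0$ give the same weight $w_{\bx}=(\bx_1^\top\bR\bx_1+\|\bx_2\|^2)^{-1}$ to each outlier. Indeed, $F_0$ is constant on the curve joining two of them, so each summand is affine there.
\end{enumerate}

\textbf{The equation forced by convergence.} Suppose that $\theta_k\to0$. By \eqref{eq:sandwich}, $\bx^\top\bK_k\bx\ge\|\bx_2\|^2/2$ for all outliers and all large $k$. The $L_*$ block $\bR^{(k)}$ of $\bK_k$ satisfies $\det\bR^{(k)}\ge\det\bK_k$, by Fischer's inequality and $\bK_k\preceq\bI$. Together with (i), this gives
\[
F(\bK_1)\ge F(\bK_k)\ge(c-\ds)\log\frac1{\det\bK_k}-O(1).
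\]
Thus $F(\bK_k)$ converges, and $\det\bK_k$ stays away from zero. By \eqref{eq:sandwich}, a subsequence of $\bK_k$ tends to $\bK_\infty=\diag(\bR,\bI)$ with $0\prec\bR\preceq\gamma\bI$. Passing to the limit in \eqref{eq:MM} shows that $\bK_\infty$ minimizes $Q(\cdot,\bK_\infty)$ over $\cK$. Small symmetric perturbations of $\bR$ keep $\diag(\bR,\bI)$ in $\cK$. Differentiating in $\bR$ shows that the $L_*$ block of $\bZ(\bK_\infty^{-1})$ equals $c\bR^{-1}$, which says that $\bR$ is a stationary point of $F_0$. Passing to the limit in Lemma~\ref{lem:basic}(c) now yields
\begin{equation}\label{eq:cancel}
\sum_{\bx\in\Xout}w_{\bx}\,\bx_1\bx_2^\top=0.
\end{equation}

\textbf{The equation holds on a null set.} The set of outlier tuples for which some stationary point of $F_0$ satisfies \eqref{eq:cancel} is the projection of a $\sigma$-compact set, so it is measurable. Fix $\bx_1$ and $\|\bx_2\|$ for every outlier, with $\bx_1\ne0$ for the first. This fixes $F_0$, and by (ii) it fixes the weights. Equation \eqref{eq:cancel} then determines $\bx_2$ for the first outlier from the other outliers. A point is a null subset of a sphere in $\R^q$ when $q\ge2$, so Fubini's theorem finishes the proof. \qed

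\subsection{Proof of Theorem~\ref{thm:haystack}}

The following uniform estimate is proved in Appendix~\ref{sec:appendix}.

\begin{proposition}\label{prop:conc}
Let $d\le(1-\lambda)D$ and $n_0\ge D$, and let the outliers be i.i.d.\ $\mathcal N(0,\Sig^{(\mathrm{out})})$ with $\kout\le2$. There are $C_0,c>0$, depending only on $\lambda$, such that with probability at least $1-C_0e^{-cD}$,
\[
\omega(\Sig)\le C_0\big(\varepsilon+\kout-1+\varepsilon^2\tau(\Sig)\big)\qquad\text{for all }\Sig\in\cM.
\]
\end{proposition}

Assume that $C_0\ge1$, and take $C=24C_0/\lambda$. Then \eqref{eq:gamma} implies $\kout\le2$ and $\varepsilon\le\gamma$. If $\ds\ge\gamma$, then on the event of the proposition,
\[
\cG\le C_0\Big(\varepsilon+\kout-1+\frac{\varepsilon^2}\gamma\Big)\le\frac{2C_0\gamma}{C\kin}\le\frac\lambda{12}\min\Big\{1,\frac{\ds}{\kin}\Big\}.
\]
By \eqref{eq:relations}, $\beta\ge\lambda-\cG\ge\lambda/2$. So \eqref{eq:global} holds, and part (a) follows from Theorem~\ref{thm:main}(b). Condition \eqref{eq:gamma} also forces $D>C$, and hence $q\ge2$. Part (b) thus follows from Theorem~\ref{thm:converse}. \qed

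\subsection{Proof of Theorem~\ref{thm:optimal}}

We construct a set that the iteration cannot leave. For $\bK\in\cK$, put $\ell=\sigma_D(\bK)$ and $t=\|\bP_*\bK\bP_*\|\ge\ell$. Define the compact set
\[
\Omega:=\{\bK\in\cK:\ \ell\ge\ds^2,\ \ \ell\,t\ge C_*^2\ds^4\}.
\]
We choose $C_*$ large first, and $\delta_0\le1/C_*$ small afterwards. The positive constants $c,C,t_0$ depend only on $c_*$ and the two covariances, and $c,C$ may change from line to line. The initializations in the theorem have $\bK_0\in\Omega$. This is clear for $\bI$. For $\bP_{\hat L}+\alpha\bI$ we have $\ell=\alpha/(1+\alpha)\ge\ds^2$ and $t\ge\sin^2\angle(\hat L,L_*)\ge C_*^2\ds^2$.

\textbf{The outlier term.} Let $\bar\bB(\bK)=q\,\Ex[\bx\bx^\top/\bx^\top\bK\bx]$ for an outlier $\bx$. Each $\bK$ in the closure of $\cK$ dominates $\bP_{L^\perp}$ for some $d$-dimensional $L$. The ratio $\|\bx\|^2/\dist^2(\bx,L)$ is at most $\kout$ divided by a $\mathrm{Beta}(q/2,d/2)$ variable, whose reciprocal is integrable because $q\ge3$. The integrands are therefore uniformly integrable, and $\bar\bB$ is bounded and continuous on the closure of $\cK$. Also $\bar\bB(\bK)\succeq\bar\bB(\bI)\succ0$. In the coordinates $\bx=(\bx_1,\bx_2)$, conditioning on $\bx_2$ shows that the off-diagonal block of $\bar\bB(\bP_\perp)$ is
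\[
q\,\Sig^{(\mathrm{out})}_{12}\big(\Sig^{(\mathrm{out})}_{22}\big)^{-1}\,\Ex\big[\bx_2\bx_2^\top/\|\bx_2\|^2\big]\ne0.
\]
By Lemma~\ref{lem:basic}(d), there is $t_0>0$ such that $\|\bP_*\bar\bB(\bK)\bP_\perp\|\ge c$ whenever $t\le t_0$.

\textbf{The inlier term.} Let $\bz$ be the direction of an inlier, and let $\bv$ be a leading unit eigenvector of $\bP_*\bK\bP_*$. Then $\bz^\top\bK\bz\ge\max\{\ell,t(\bv^\top\bz)^2\}$. Since $\bz$ has a bounded density on the unit sphere of $L_*$, we have $\Prob(|\bv^\top\bz|\le y)\le Cy$ for all $y>0$. Hence
\[
\Ex\frac1{\bz^\top\bK\bz}\le\int_0^{1/\ell}\frac C{\sqrt{ty}}\,dy=\frac{2C}{\sqrt{\ell t}}.
\]

The summands of $\bA$ and $\bB$ are bounded and continuous on $\Omega$, so the strong law holds uniformly there. Almost surely, for all large $N$ and all $\bK\in\Omega$,
\begin{equation}\label{eq:omega}
\bar\sigma\ge c,\qquad\|\bZ\|\le C\Big(1+\frac{\ds}{\sqrt{\ell t}}\Big),\qquad\|\bP_*\bB\bP_\perp\|\ge c\ \text{ if }t\le t_0.
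\end{equation}

\textbf{Invariance of $\Omega$.} Let $\bK\in\Omega$. Since $C_*\ds\le1$, \eqref{eq:omega} gives $\|\bZ\|\le C/(C_*\ds)$. Thus $\ell'=\gamma\bar\sigma/\|\bZ\|\ge cC_*\ds^2$. If $t\le t_0$, then Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:stuck}
\sin\theta'\ge cC_*\ds.
\end{equation}
As $t'\ge\sin^2\theta'$ by \eqref{eq:sandwich}, we get $\ell't'\ge cC_*^3\ds^4$ in this case. If $t>t_0$, then $\ell t\ge t_0\ds^2$, so $\|\bZ\|\le C$ and $\ell't'\ge(\ell')^2\ge c\ds^2$. For large $C_*$ and then small $\delta_0$, both cases give $\bK'\in\Omega$.

Finally, require $\delta_0\le t_0/2$. If $\theta_k\to0$, then $\|\bP_*\bK_k\bP_*\|\le\gamma+\sin^2\theta_k\le t_0$ for all large $k$. Then \eqref{eq:stuck} holds at all large $k$, a contradiction. \qed

\section{Conclusion}\label{sec:conclusion}

For generic data in codimension at least two that satisfy the anisotropy condition \eqref{eq:global}, STE recovers $L_*$ from every initialization if $\ds\ge\gamma$, and from none if $\ds<\gamma$. Its convergence factor is exactly $\gamma/\ds$. For arbitrary outliers, our local guarantee contains that of~\cite{LZ}, and the order $\ds$ of the admissible initial angle cannot be improved in the generalized haystack model.

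Several questions remain. We have treated only noiseless inliers. Our verification of \eqref{eq:global} requires a large dimension and a codimension proportional to it, so it does not cover hyperplanes. We also do not know whether the order of $\varepsilon$ in Theorem~\ref{thm:haystack} is optimal for STE.

\appendix
\section{Proof of Proposition~\ref{prop:conc}}\label{sec:appendix}

Write $n=n_0$. All constants depend only on $\lambda$. We may assume $q\ge16$, since otherwise $D<16/\lambda$ and the claim is empty for large $C_0$. The matrix $\bB(\Sig)$ does not depend on the lengths of the outliers. We may thus take them to be $\bx_i=\bH\bz_i$, where the $\bz_i$ are independent and uniform on the unit sphere and $\bH=(\Sig^{(\mathrm{out})}/\|\Sig^{(\mathrm{out})}\|)^{1/2}$. Then $\bI/\kout\preceq\bH^2\preceq\bI$.

We use three standard facts. First, for a unit vector $\bv$, the moments of $D(\bv^\top\bz)^2$ are at most those of a $\chi^2_1$ variable, so
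\begin{equation}\label{eq:mgf}
\Ex(\bv^\top\bz)^4\le3/D^2,\qquad\Ex\exp\big(D(\bv^\top\bz)^2/4\big)\le\sqrt2.
\end{equation}
Second, for a fixed $d$-dimensional $L$ and $0<y<1$, \cite[Lemma 2.2]{DG} states that $\Prob(\dist^2(\bz,L)\le yq/D)\le\exp(\frac q2(1-y+\log y))$. Taking $y=1/4$ gives
\begin{equation}\label{eq:DG}
\Prob\big(\dist^2(\bz,L)\le\lambda/4\big)\le e^{-q/4}.
\end{equation}
Third, the unit sphere has a $1/4$-net of at most $9^D$ points, and every symmetric $\bW$ satisfies $\|\bW\|\le2\max|\bv^\top\bW\bv|$ over this net.

\textbf{Truncating the weights.} Let $\Sig\in\cM$ and $\bJ=\bH\Sig^{-1}\bH$, so that $0\prec\bJ\preceq\bI$. Put $\ell=\lambda/32$ and $f(y)=1/\max\{y,\ell\}$. The function $f$ is bounded by $1/\ell$ and is $\ell^{-2}$-Lipschitz. We have $\bB(\Sig)=\bH(\bB_1+\bB_2)\bH$, where
\[
\bB_1=\frac qn\sum_{i=1}^nf(\bz_i^\top\bJ\bz_i)\bz_i\bz_i^\top,\qquad0\preceq\bB_2\preceq\frac qn\sum_{i\in I}\frac{\bz_i\bz_i^\top}{\bz_i^\top\bJ\bz_i},\qquad I=\{i:\bz_i^\top\bJ\bz_i<\ell\}.
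\]
The eigenvalues of $\bH\bB_1\bH$ lie in $[\sigma_D(\bB_1)/\kout,\sigma_1(\bB_1)]$, and $\sigma_D(\bB_1)\le\tr(\bB_1)/D\le1/\ell$. Hence
\begin{equation}\label{eq:split}
\omega(\Sig)\le\osc(\Ex\bB_1)+2\|\bB_1-\Ex\bB_1\|+(\kout-1)/\ell+\|\bB_2\|,
\end{equation}
where the expectation is taken with $\bJ$ fixed.

\textbf{The mean of $\bB_1$.} By sign symmetry, $\Ex\bB_1$ is diagonal in an eigenbasis of $\bJ$. Exchanging two coordinates $z_a,z_b$ of $\bz$ in this basis preserves its law and changes $\bz^\top\bJ\bz$ by at most $|z_a^2-z_b^2|$. Two diagonal entries therefore differ by
\[
q\,\big|\Ex[f(\bz^\top\bJ\bz)(z_a^2-z_b^2)]\big|\le\frac q{2\ell^2}\Ex(z_a^2-z_b^2)^2=\frac{2q}{\ell^2D(D+2)}.
\]
So $\osc(\Ex\bB_1)\le C/D$.

\textbf{The fluctuation of $\bB_1$.} Fix a unit vector $\bv$, put $\xi_i=(\bv^\top\bz_i)^2$, and let
\[
Y=\sup_{0\preceq\bJ\preceq\bI}\Big|\sum_{i=1}^n\Big(\xi_if(\bz_i^\top\bJ\bz_i)-\Ex\big[\xi_if(\bz_i^\top\bJ\bz_i)\big]\Big)\Big|.
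\]
Let $\zeta_i$ be independent random signs. The contraction principle~\cite[Theorem 4.12]{LT} states that $\Ex\sup_{t}|\sum\zeta_i\phi_i(t_i)|\le2\,\Ex\sup_t|\sum\zeta_it_i|$ when $t$ ranges over a bounded set and the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$. We symmetrize and apply it, conditionally on the $\bz_i$, with $\phi_i(t)=\ell^2\xi_i(f(t/\xi_i)-f(0))$ and $t_i=\xi_i\bz_i^\top\bJ\bz_i$. Since $\|\bJ\|_F\le\sqrt D$, this yields
\[
\Ex Y\le\frac2\ell\,\Ex\Big|\sum_i\zeta_i\xi_i\Big|+\frac{4\sqrt D}{\ell^2}\,\Ex\Big\|\sum_i\zeta_i\xi_i\bz_i\bz_i^\top\Big\|_F\le C\sqrt{Dn\,\Ex\xi_1^2}\le C\sqrt{n/D}.
\]
Replacing $\bz_i$ by $\bz_i'$ changes $Y$ by at most $(\xi_i+\xi_i')/\ell$. The Doob martingale differences $\Delta_i$ of $Y$ thus satisfy $|\Delta_i|\le(\xi_i+1/D)/\ell$. They are centered, so \eqref{eq:mgf} gives $\Ex[e^{t\Delta_i}\mid\bz_1,\dots,\bz_{i-1}]\le e^{Ct^2/D^2}$ for $0\le t\le cD$. The value $t=cD\sqrt{D/n}$ is allowed because $n\ge D$, and Chernoff's bound gives
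\[
\Prob\big(Y\ge\Ex Y+C'\sqrt{n/D}\big)\le\exp(-cC'D+Cc^2D)\le e^{-4D}
\]
for a large constant $C'$. We take a union bound over the net. With probability at least $1-e^{-D}$, we obtain $\|\bB_1-\Ex\bB_1\|\le C\sqrt{D/n}$ simultaneously for all $\bJ$.

\textbf{The size of $I$.} Choose a $d$-dimensional $L$ with $\Sig^{-1}\succeq\bP_{L^\perp}$. Then
\[
\bz_i^\top\bJ\bz_i\ge\dist^2(\bH\bz_i,L)\ge\tfrac12\dist^2(\bz_i,\bH^{-1}L),
\]
so $\dist(\bz_i,\bH^{-1}L)<\sqrt\lambda/4$ for $i\in I$. A volumetric net of $D\times d$ orthonormal frames gives a family of at most $e^{CdD}$ subspaces whose projectors approximate every rank-$d$ projector within $\sqrt\lambda/4$. Hence all $\bz_i$ with $i\in I$ lie within $\sqrt\lambda/2$ of one member of this family. Let $m=\lceil C_1d+ne^{-q/8}\rceil$, where $C_1$ is a large integer. By \eqref{eq:DG}, the probability that $m$ of the points are this close to a given member is at most
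\[
(en/m)^me^{-mq/4}\le e^{m(1-q/8)}\le e^{-C_1\lambda dD/16}.
\]
Therefore, with probability at least $1-e^{-D}$, we have $|I|\le C_1d+ne^{-q/8}$ for all $\Sig\in\cM$.

\textbf{The norm of $\bB_2$.} Let $j=\min\{C_1d,n\}$. For a fixed $\bv$ and a fixed set of $j$ indices, \eqref{eq:mgf} gives $\Prob(\sum\xi_i\ge y)\le2^{j/2}e^{-Dy/4}$. We take a union bound over the net and the at most $(en/j)^j$ index sets. Each index of $I$ beyond the first $j$ adds at most $1$ to the norm. So, outside a further event of probability $e^{-D}$, every $\Sig\in\cM$ satisfies
\[
\Big\|\sum_{i\in I}\bz_i\bz_i^\top\Big\|\le C\,\frac{D+d\log(n/d)}D+ne^{-q/8}.
\]
Put $\rho_i=\dist^2(\bz_i,\bH^{-1}L_*)$, which does not depend on $\Sig$. Lemma~\ref{lem:basic}(b) gives $\bz_i^\top\bJ\bz_i\ge\rho_i/(2\tau(\Sig))$. The variable $\rho_i$ has the law $\mathrm{Beta}(q/2,d/2)$, so $\Ex\rho_i^{-2}=\frac{(D-2)(D-4)}{(q-2)(q-4)}\le C$. By Cauchy--Schwarz and \eqref{eq:DG}, $\Ex[\rho_i^{-1}\bm1_{\rho_i\le\lambda/4}]\le Ce^{-q/8}$. Markov's inequality then gives $\sum_i\rho_i^{-1}\bm1_{\rho_i\le\lambda/4}\le ne^{-q/16}$, except with probability $Ce^{-q/16}$. Splitting $I$ according to whether $\rho_i>\lambda/4$, we conclude that
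\[
\|\bB_2\|\le\frac{2q\,\tau(\Sig)}n\Big(\frac4\lambda\Big\|\sum_{i\in I}\bz_i\bz_i^\top\Big\|+ne^{-q/16}\Big)\le C\tau(\Sig)\Big(\frac{D+d\log(n/d)}n+De^{-\lambda D/16}\Big)\le C\varepsilon^2\tau(\Sig).
\]
Substituting the three estimates into \eqref{eq:split} proves the proposition. \qed

\end{document}
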